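# Universal consistency of Gaussian kernels SVMC based on Markov sampling: a sharp threshold for the kernel width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov sampling selects the training set of a support vector machine by an acceptance rule based on the hinge loss of a preliminary classifier. The rule looks at the labels, so the stationary distribution of the selected samples differs from the test distribution. We determine when the resulting classifier is nevertheless consistent for the test distribution. Take the kernel $\exp(-\sigma^2\|x-x'\|^2)$ and a regularization parameter $\lambda$, under standard conditions that make independent sampling universally consistent. We prove that Markov sampling is universally consistent if and only if $\sigma^2/\ln(1/\lambda)\to\infty$. In particular, it is not universally consistent for any fixed Gaussian kernel. We also bound the test error for every width, and give distributions on eleven points for which Markov sampling turns a Bayes optimal classifier into one with constant excess error.

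*Keywords:* Gaussian RBF kernels; SVMC; Markov sampling; Universal consistency; Selection bias

## 1. Introduction

Support vector machine classification (SVMC) with a Gaussian kernel is universally consistent for independent and identically distributed (i.i.d.) samples, even when the kernel width is held fixed (Steinwart, 2005). A shrinking width gives fast learning rates (Steinwart & Scovel, 2007). Much of this theory survives without independence. Steinwart, Hush, and Scovel (2009) proved consistency for processes that satisfy a law of large numbers, and Hang and Steinwart (2014) obtained fast rates for mixing processes.

Markov sampling produces dependent samples on purpose. One trains a preliminary classifier, accepts new samples with probabilities that favor a small loss under it, and trains again on the accepted samples. Zou, Peng, and Xu (2013) introduced the method for linear SVMC. Xu, Tang, Zou, Xu, Li, and Lu (2014) adapted it to Gaussian kernels and reported smaller test errors than with independent sampling. Further analyses and variants appear in Xu et al. (2015), Zou et al. (2018) and Dong et al. (2023). The theory in this line of work concerns uniformly ergodic Markov chain (u.e.M.c.) samples, with the error measured under the stationary distribution of the chain. For Markov sampling, that distribution is random, changes with the sample size, and has different label probabilities from the test distribution.

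In this paper we ask whether the classifier learns the distribution on which it is tested. One expects that it does, since wherever the preliminary classifier is right, the acceptance rule only strengthens the Bayes label. We show that the answer depends on the kernel width $1/\sigma$. Universal consistency holds exactly when the width is $o(1/\sqrt{\ln(1/\lambda)})$. For all other choices there is one distribution on which the excess error stays above an absolute constant along a subsequence of sample sizes, although the preliminary classifier is consistent.

Section 2 defines the algorithm and Section 3 states the main results. Section 4 describes a small example and compares the results with earlier work. Section 5 concludes, and the appendices contain the proofs.

## 2. Preliminaries

### 2.1. SVMC algorithm

Let $X\subset\mathbb R^d$ be compact with nonempty interior, and let $\psi$ be a distribution on $X\times\{-1,1\}$ with marginal $\psi_X$. Put $\eta(x)=\mathrm{Prob}(y=1|x)$ and $f_\psi=2\eta-1$. The Bayes classifier is $f_c=\mathrm{sgn}(f_\psi)$, where $\mathrm{sgn}(0)=1$. The excess misclassification error of a real function $f$ is
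$$\mathcal R_{\rm ex}(f)=\psi\{\mathrm{sgn}f(x)\ne y\}-\psi\{f_c(x)\ne y\}=\int_{\{\mathrm{sgn}f\ne f_c\}}|f_\psi|\,d\psi_X .$$

The hinge loss at $z=(x,y)$ is $\ell(f,z)=(1-yf(x))_+$. For a finite measure $\mu$ write $\mathcal E_\mu(f)=\int\ell(f,z)\,d\mu$, and put $\mathcal E=\mathcal E_\psi$. Let $\hat f$ denote $f$ clipped to $[-1,1]$. Then $\mathcal E(f_c)\le1$ and (Zhang, 2004)
$$\mathcal R_{\rm ex}(f)\le\int|f_\psi|(1-f_c\hat f)\,d\psi_X=\mathcal E(\hat f)-\mathcal E(f_c)\le\mathcal E(f)-\mathcal E(f_c).\tag{1}$$

Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $\exp(-\sigma^2\|x-x'\|_2^2)$ on $\mathbb R^d$, with norm $\|\cdot\|=\|\cdot\|_{\mathcal H_\sigma}$. Its elements satisfy $\|f\|_\infty\le\|f\|$. For a sample $S=(z_1,\dots,z_m)$, the SVMC algorithm returns
$$f_{S,\lambda}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{t=1}^m\ell(f,z_t)+\lambda\|f\|^2\Big\}.\tag{2}$$
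Comparison with $f=0$ gives $\lambda\|f_{S,\lambda}\|^2\le1$. The approximation error is
$$D(\lambda,\sigma)=\min_{f\in\mathcal H_\sigma}\{\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|^2\}.$$

**Definition 1.** A sequence of positive parameters $(\lambda_m,\sigma_m)$ is *admissible* if
$$\inf_m\sigma_m>0,\qquad\lambda_m\sigma_m^d\to0,\qquad m\lambda_m\to\infty .$$
An algorithm is *universally consistent* if its excess misclassification error tends to zero in probability for every $\psi$.

With i.i.d. samples, (2) is universally consistent for every admissible sequence; see (6) below. We usually omit the index $m$.

### 2.2. Markov sampling

Fix an integer $k\ge1$ and a number $q\ge1$.

> **Algorithm 1.** Markov sampling for Gaussian kernels SVMC.
>
> *Step 1:* Apply (2) to $m$ independent samples from $\psi$. Call the result $f_0$, and put $L(z)=\ell(f_0,z)$.
>
> *Step 2:* Draw a new sample $z_1$ from $\psi$.
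>
> *Step 3:* For $t=1,\dots,m-1$, draw independent candidates $z_*$ from $\psi$ until one is accepted, and call it $z_{t+1}$. With $P=e^{-L(z_*)}/e^{-L(z_t)}$, each of the first $k$ candidates is accepted with probability $\min\{1,P\}$, and each later one with probability $\min\{1,qP\}$.
>
> *Step 4:* Apply (2) to $(z_1,\dots,z_m)$ and return the result $f_1$.

**Remark 1.** This is the loss-based sampler of Xu et al. (2014), whose experiments use $k=5$, $q=1.2$ and a preliminary sample of size $m$. We draw candidates from $\psi$ rather than from a finite dataset. Their implementation also has class counters and a rule for ties $P=1$. Both act directly on the class labels, and we leave them out in order to isolate the effect of selection by loss.

## 3. Consistency and learning rates

We first describe the distribution of the accepted samples.

**Proposition 1.** *Condition on $f_0$ and suppose that $\mathcal E(f_0)\le2$. Then all transition probabilities of $(z_t)$ dominate $e^{-2}\nu$ for one probability measure $\nu$, so $(z_t)$ is a u.e.M.c. Its stationary distribution is $d\pi=W(L)\,d\psi$, where $W:[0,\infty)\to\mathbb R$ is nonincreasing and $e^2$-Lipschitz, and*
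$$e^{-u}\le W(u)\le e^2\quad(u\ge0),\qquad W(1)-W(u)\ge(e^{-1}-e^{-u})\,\psi\{L\le1\}\quad(u\ge1).\tag{3}$$

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every admissible sequence.*

*(i) If $\sigma_m^2/\ln(1/\lambda_m)\to\infty$, then Algorithm 1 is universally consistent.*

*(ii) Otherwise there is a distribution $\psi$, not depending on $m$, for which $\mathcal R_{\rm ex}(f_0)\to0$ in probability and*
$$\limsup_{m\to\infty}\mathrm{Prob}\{\mathcal R_{\rm ex}(f_1)\ge c\}=1 .$$

For example, take $\lambda_m=m^{-\vartheta}$ with $0<\vartheta<1$. Among admissible widths, Algorithm 1 is universally consistent exactly when $\sigma_m/\sqrt{\ln m}\to\infty$. It fails for every fixed kernel, and also for $\sigma_m=C\sqrt{\ln m}$, however large $C$ is.

The next bound holds on both sides of this threshold.

**Theorem 2.** *There is an absolute constant $C$ such that for all $\psi,m,\lambda,\sigma$ and $0<t\le1$,*
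$$\mathrm E\,\mathcal R_{\rm ex}(f_1)\le C\Big(\psi_X\{|f_\psi|<t\}+\frac{D(\lambda,\sigma)+(m\lambda)^{-1/2}}{t}\Big).$$
*Consequently, $\limsup_m\mathrm E\,\mathcal R_{\rm ex}(f_1)\le C\psi_X\{\eta=1/2\}$ for every admissible sequence.*

These results are proved in Appendix B. Together they show that the failure is caused by the set $\{\eta=1/2\}$. This set contributes nothing to the excess error, but under Markov sampling it can produce errors elsewhere.

Theorem 2 also gives learning rates under the test distribution. Let $X$ be the unit ball and let $\psi$ have geometric noise exponent $0<\alpha<\infty$ in the sense of Steinwart and Scovel (2007). Their Theorem 2.7 gives $D(\lambda,\sigma)=O(\sigma^d\lambda+\sigma^{-\alpha d})$. Suppose also that $\psi_X\{|f_\psi|<t\}=O(t^s)$ for some $s>0$ (Tsybakov, 2004). Taking $\lambda=m^{-(\alpha+1)/(3\alpha+1)}$ and $\sigma^d=m^{1/(3\alpha+1)}$, and optimizing $t$, we obtain
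$$\mathrm E\,\mathcal R_{\rm ex}(f_1)=O\big(m^{-\frac{\alpha}{3\alpha+1}\cdot\frac{s}{s+1}}\big).$$
We do not claim that this exponent is optimal.

## 4. An example and discussion

### 4.1. An example on eleven points

For i.i.d. samples the expected excess error is bounded by a multiple of $D(\lambda,\sigma)+(m\lambda)^{-1/2}$. No such bound holds for Markov sampling, even for the widths in Theorem 1(i).

**Theorem 3.** *For every admissible sequence there are distributions $\psi_m$, each with eleven input points, such that $D(\lambda_m,\sigma_m)=O(\sqrt{\lambda_m})$ and, with probability tending to one,*
$$\mathcal R_{\rm ex}(f_0)=0\qquad\text{and}\qquad\mathcal R_{\rm ex}(f_1)\ge c .$$

The proof is in Appendix B. Informally, the example contains two tight triples of points. On the first, the labels are fair coin flips. Four nearby points of small mass force $f_0$ to be close to $(-\frac14,\frac14,\frac34)$ on this triple, up to a common sign. These values lie on a line and are cheap in the norm. On the second triple $\eta=3/4$ and $f_0$ is close to $1$.

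Markov sampling makes the signs of $f_0$ on the first triple look like real signal. The second SVM therefore fits $(-1,1,1)$ there, which requires a large second derivative. In $\mathcal H_\sigma$ this is expensive unless it is balanced by a large second derivative on the other triple. The SVM supplies one by changing its sign at a point where $\eta=3/4$.

To prove Theorem 1(ii), we repeat this construction at infinitely many scales within one distribution. The main difficulty is to keep the balancing effect when there are many triples and they are many kernel widths apart. Lemma 3 shows that a grid of order $\sigma^2$ further points transmits it.

### 4.2. Discussions and comparisons

The bounds for dependent samples cited in the Introduction concern the stationary distribution, or the stationary mean, of the training process. For Algorithm 1 they would control the error under $\pi$. To our knowledge, Theorems 1 and 2 are the first results on its error under $\psi$. Theorem 3 shows that bounds for u.e.M.c. samples cannot be transferred to the algorithm by identifying $\pi$ with $\psi$. These are worst-case statements and do not contradict the gains reported on benchmark data.

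Dependence is not the cause of the failure. Our proofs use the sampler only through Proposition 1. All three theorems therefore also hold if candidates are accepted independently with probability $e^{-L(z_*)}$, in which case $W(u)=e^{-u}/\int e^{-L}d\psi$.

Editing or reweighting data with a first SVM was proposed by Bakır, Bottou, and Weston (2005) and by Wu and Liu (2013). Fithian and Hastie (2014) proved consistency for a label-dependent subsampling scheme in logistic regression, given a consistent pilot and an explicit correction. Cui and Lu (2026) derived exact high-dimensional asymptotics for two-stage linear estimators on Gaussian mixtures. Cannings, Fan, and Samworth (2020) gave conditions under which Gaussian SVMs tolerate a fixed label noise mechanism. Here the distortion is produced by a nonparametric estimator and changes with $m$. Theorem 1 shows that a consistent pilot is then not enough, and identifies the exact additional condition.

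## 5. Conclusions

For admissible parameters, Gaussian kernels SVMC based on Markov sampling is universally consistent if and only if $\sigma^2/\ln(1/\lambda)\to\infty$. Selection by loss turns label noise into apparent signal, and this condition decides whether fitting that signal can disturb the classifier elsewhere.

Several questions remain open. The distribution in Theorem 1(ii) has a singular marginal, and we do not know whether a fixed kernel can fail when $\psi_X$ has a density. The optimal rate under the noise conditions of Section 3 is unknown. We have also not treated class balancing or data-dependent parameters.

## Appendix A. Main tools

The first lemma combines the splitting construction of Nummelin (1978) with a standard Rademacher bound.

**Lemma 1.** *Let $S=(z_1,\dots,z_m)$ come from a Markov chain with any initial law and with stationary distribution $\pi$. Suppose its transition kernel satisfies $Q(z,\cdot)\ge\varepsilon\nu$ for all $z$, where $\varepsilon>0$ and $\nu$ is a probability measure. Then there is a random variable $\zeta\ge0$ with $\mathrm E\zeta\le24(\varepsilon m\lambda)^{-1/2}$ such that*
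$$\mathcal E_\pi(f_{S,\lambda})+\lambda\|f_{S,\lambda}\|^2\le\mathcal E_\pi(g)+\lambda\|g\|^2+\zeta\qquad\text{for all }g\in\mathcal H_\sigma.\tag{4}$$

**Proof.** Put $R=\lambda^{-1/2}$ and $\mathcal G=\{\ell(f,\cdot)-1:\|f\|\le R\}$. The functions in $\mathcal G$ are bounded by $R$. Both the empirical and the population minimizer have norm at most $R$, so (4) holds with $\zeta=2\sup_{h\in\mathcal G}|m^{-1}\sum_th(z_t)-\pi h|$. We may assume $\varepsilon m\ge1$.

Write $Q=\varepsilon\nu+(1-\varepsilon)Q'$. Generate a stationary chain from independent coins indexed by $\mathbb Z$, using $\nu$ on success, which has probability $\varepsilon$, and $Q'$ otherwise. Let $a_t\ge0$ be the time elapsed at $t$ since the last success. Put
$$p_a=\varepsilon(1-\varepsilon)^a,\qquad\nu_a=\nu Q'^a,\qquad n_a=\#\{1\le t\le m:a_t=a\}.$$
Then $\pi=\sum_ap_a\nu_a$ and
$$\sum_{t=1}^m(h(z_t)-\pi h)=\sum_a\Big[\sum_{t:a_t=a}(h(z_t)-\nu_ah)+(n_a-mp_a)\nu_ah\Big].$$

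Given the coins, the $z_t$ with $a_t=a$ are i.i.d. with law $\nu_a$. By symmetrization and contraction (Ledoux & Talagrand, 1991), the supremum over $\mathcal G$ of the absolute inner sum has conditional mean at most $4R\sqrt{n_a}$. For fixed $a$, any two of the events $\{a_t=a\}$ are disjoint or independent, so $\mathrm{Var}(n_a)\le mp_a$. Hence, for the stationary chain,
$$\mathrm E\zeta/2\le5Rm^{-1/2}\sum_a\sqrt{p_a}\le10R(\varepsilon m)^{-1/2}.$$
A chain with another initial law can be coupled to agree with this one from the first success after time $1$. This adds at most $2R/(\varepsilon m)$ to the bound. ∎

Let $\gamma_\sigma$ be the density of $N(0,2\sigma^2I_d)$. The space $\mathcal H_\sigma$ consists of the real functions
$$f(x)=\int e^{i\xi\cdot x}h(\xi)\sqrt{\gamma_\sigma(\xi)}\,d\xi,\qquad h\in L^2,$$
with $\|f\|=\|h\|_{L^2}$ (Wendland, 2005, Theorem 10.12). For $d=1$, the Cauchy–Schwarz inequality gives
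$$\|f^{(r)}\|_\infty\le11\sigma^r\|f\|,\qquad r=1,2,3.\tag{5}$$

After rescaling the inputs, we may and do assume that admissible sequences have $\sigma_m\ge1$. Then $\gamma_\sigma\ge\sigma^{-d}\gamma_1$, so $\|f\|_{\mathcal H_\sigma}^2\le\sigma^d\|f\|_{\mathcal H_1}^2$. Since $\mathcal H_1$ is dense in $C(X)$ (Steinwart, 2001), admissibility implies $D(\lambda,\sigma)\to0$. For any parameters, Lemma 1 with $\varepsilon=1$ gives
$$\mathrm E[\mathcal E(f_0)-\mathcal E(f_c)]\le D(\lambda,\sigma)+24(m\lambda)^{-1/2}.\tag{6}$$
As $\mathcal E(f_c)\le1$, the right side also bounds $\mathrm{Prob}\{\mathcal E(f_0)>2\}$.

The next lemma shows that for narrow kernels, multiplication by a fixed cutoff hardly increases the norm.

**Lemma 2.** *Let $\chi$ be a trigonometric polynomial with $0\le\chi\le1$ on $\mathbb R^d$. Suppose that $\lambda\to0$ and $\sigma^2/\ln(1/\lambda)\to\infty$. For every $f$ with $\lambda\|f\|^2\le1$ there is $g\in\mathcal H_\sigma$ such that, uniformly in $f$,*
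$$\|g-\chi f\|_\infty=o(1),\qquad\|g\|\le(1+o(1))\|f\|.$$

**Proof.** Let $h$ represent $f$, and put $T=4\sigma\sqrt{\ln(1/\lambda)}$. Let $\tilde f$ be represented by $\tilde h=h\mathbf 1_{\{|\xi|\le T\}}$. Since $\int e^{|\xi|^2/(8\sigma^2)}\gamma_\sigma=2^{d/2}$, we have $\int_{|\xi|>T}\gamma_\sigma\le2^{d/2}\lambda^2$. Thus $\|f-\tilde f\|_\infty\le2^{d/4}\sqrt\lambda$.

Write $\chi=\sum_\theta c_\theta e^{i\theta\cdot x}$, a finite sum, and take $g=\chi\tilde f$. This function is represented by
$$\sum_\theta c_\theta\tilde h(\xi-\theta)\sqrt{\gamma_\sigma(\xi-\theta)/\gamma_\sigma(\xi)}.$$
Where $|\xi-\theta|\le T$, the logarithm of the square root has absolute value at most $(2T|\theta|+|\theta|^2)/(8\sigma^2)=o(1)$. Replacing the square roots by $1$ therefore changes the $L^2$ norm by $o(1)\|f\|$. By Plancherel's theorem, the resulting norm is at most $\|\chi\|_\infty\|\tilde h\|_{L^2}\le\|f\|$. ∎

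For the converse we work with $d=1$. Fix $0<\omega\le1/20$ and $0<\rho\le1/8$. Let $x_1,\dots,x_n$ be distinct points of $(-\omega\rho,\omega\rho)$, let $A$ be a finite set of other points of this interval, and let $N_0\in\{1,2,4,\dots\}$. For $\sigma\ge1$ let $N$ be the least power of two with $N\ge\max\{N_0,64\rho^2\sigma^2\}$. Put
$$\Gamma_N=\Big\{\frac{\rho(N+l)}{2N}:1\le l\le N\Big\},\qquad B=A\cup\Gamma_N.$$
Note that $\Gamma_{N_0}\subset\Gamma_N$. Let $\mathcal Tf$ be the vector listing the values of $f$ on $B$ and all $f(x_i)$ and $f'(x_i)$.

**Lemma 3.** *There is a constant $C$, independent of $\sigma$, such that the following hold with $\Lambda=Ce^{600\rho^2\sigma^2}$.*

*(i) Any prescribed values of $\mathcal Tf$ and of all $f''(x_i)$, of absolute value at most $b$, are attained by some $f\in\mathcal H_\sigma$ with $\|f\|\le\Lambda b$.*

*(ii) There are a unit vector $u$ and functions $v_1,\dots,v_n\in\ker\mathcal T$ such that*
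$$\|v_i-u\|\le5\omega,\qquad v_i''(x_l)=0\ \ (l\ne i),\qquad\Lambda^{-1}\le|v_i''(x_i)|\le22\sigma^2,$$
*and*
$$\langle f,u\rangle=\sum_{i=1}^n\frac{f''(x_i)}{v_i''(x_i)}\qquad\text{for all }f\in\ker\mathcal T.\tag{7}$$

**Proof.** We use the Fock space description of $\mathcal H_\sigma$ (Bargmann, 1961; Steinwart, Hush, & Scovel, 2006). Its elements are the functions $f=e^{-\sigma^2x^2}F$, where $F=\sum_rF_rw^r$ is entire with real coefficients and
$$\|f\|^2=\sum_{r\ge0}\frac{r!\,F_r^2}{(2\sigma^2)^r}=2\sigma^2\int_{\mathbb C}|F(w)|^2e^{-2\sigma^2|w|^2}\,d\mathsf a(w)<\infty.\tag{8}$$
Here $\mathsf a$ is area, normalized so that the unit disc has measure one. Constants $C$ below do not depend on $\sigma$.

*Step 1: Interpolation.* Take $b=1$. Let
$$U(x)=\prod_{a\in\Gamma_N}(x-a),\qquad V(x)=\prod_{a\in A}(x-a)\prod_i(x-x_i)^3,\qquad n_0=\deg V.$$
If $b_a$ is the value prescribed at $a\in\Gamma_N$, set
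$$F(x)=\sum_{a\in\Gamma_N}\frac{b_ae^{\sigma^2a^2}}{V(a)U'(a)}\cdot\frac{V(x)U(x)}{x-a}+U(x)J(x).$$
Here $J$ is the Hermite interpolation polynomial of degree less than $n_0$ for which $e^{-\sigma^2x^2}UJ$ has the prescribed data on $A$ and at the $x_i$. Then $f=e^{-\sigma^2x^2}F$ has all the prescribed data.

We have $N\le N_0+128\rho^2\sigma^2$. At the $l$-th point $a$ of $\Gamma_N$, we have $|V(a)|\ge(\rho/4)^{n_0}$ and
$$|U'(a)|=\Big(\frac\rho{2N}\Big)^{N-1}(l-1)!\,(N-l)!\ge\Big(\frac\rho{4N}\Big)^{N-1}(N-1)!\ge\Big(\frac\rho{4e}\Big)^{N-1}.$$
The interval $(-\omega\rho,\omega\rho)$ is at distance at least $\rho/4$ from $\Gamma_N$. On it, $e^{\sigma^2x^2}/U$ and its first two derivatives are therefore bounded by $C\sigma^4e^{\rho^2\sigma^2}(4/\rho)^N$. The nodes defining $J$ are fixed, so its coefficients obey a bound of the same form.

Thus $F$ is a combination of $N+n_0$ monic polynomials, with coefficients bounded by $C\sigma^4e^{\rho^2\sigma^2}(4e/\rho)^N$. Each of these polynomials has degree between $N-1$ and $N+n_0$ and has all its roots in $[-\rho,\rho]$. By the series in (8), multiplying a polynomial of degree less than $N+n_0$ by $x-a$, with $|a|\le\rho$, increases the norm by a factor of at most
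$$\rho+\sqrt{(N+n_0)/(2\sigma^2)}\le9\rho(1+C/\sigma^2).$$
Since $N+n_0\le C\sigma^2$, each monic polynomial above has norm at most $C(9\rho)^N$. Therefore
$$\|f\|\le C\sigma^6e^{\rho^2\sigma^2}(36e)^N.$$
As $128\ln(36e)<590$, this proves (i).

*Step 2: Division.* Suppose that $f\in\mathcal H_\sigma$ vanishes on $\Gamma_N$ and at $x_i$. We claim that
$$\|f/(x-x_i)\|\le(2/\rho)\|f\|.\tag{9}$$
The entire function $G=F/(w-x_i)$ has a finite integral in (8), because $|G|\le|F|$ for large $|w|$. The function $G/U$ is entire, so the means of $|G/U|^2$ on circles about $0$ are nondecreasing in the radius. Also $|U|\le(2\rho)^N$ for $|w|\le\rho$, and $|U|\ge(4\rho)^N$ for $|w|\ge5\rho$.

It follows that the integral of $|G|^2e^{-2\sigma^2|w|^2}$ over $5\rho\le|w|\le6\rho$ is at least $11\cdot4^Ne^{-72\rho^2\sigma^2}\ge11$ times its integral over $|w|\le\rho$. So at least $11/12$ of the whole integral comes from $|w|>\rho$, where $|w-x_i|\ge0.9\rho$. This proves (9).

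*Step 3: The functions $v_i$.* Let
$$H^1=\{f\in\ker\mathcal T:f''(x_l)=0\text{ for }l\ge2\},\qquad H^0=\{f\in H^1:f''(x_1)=0\}.$$
These are closed subspaces, and by (i) there is a unit vector $u\in H^1$ orthogonal to $H^0$. Put
$$u_i=\frac{x-x_1}{x-x_i}\,u=u+(x_i-x_1)\frac{u}{x-x_i}.$$
By (9), $\|u_i-u\|\le4\omega$. Counting orders of zeros shows that $u_i\in\ker\mathcal T$ and $u_i''(x_l)=0$ for $l\ne i$. Since $\langle u_i,u\rangle\ge1-4\omega>0$, we have $u_i\notin H^0$, and so $u_i''(x_i)\ne0$.

Set $v_i=u_i/\langle u_i,u\rangle$. Then $v_i-u$ is the component of $v_i$ orthogonal to $u$, and its norm is at most $4\omega/(1-4\omega)\le5\omega$. For $f\in\ker\mathcal T$, the function $f-\sum_if''(x_i)v_i/v_i''(x_i)$ lies in $H^0$. Taking its inner product with $u$ gives (7).

The upper bound on $|v_i''(x_i)|$ follows from (5). For the lower bound, apply (7) to the function given by (i) with $\mathcal Tf=0$, $f''(x_i)=1$ and $f''(x_l)=0$ for $l\ne i$. ∎

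## Appendix B. Proofs of main results

**Proof of Proposition 1.** We compute the kernel of the chain of accepted values; compare Douc and Robert (2011). For $s\in\{1,q\}$ let
$$a_s(z,u)=\min\{1,se^{L(z)-u}\},\qquad\bar a_s(z)=\int a_s(z,L(z'))\,d\psi(z'),$$
and put $r(z)=(1-\bar a_1(z))^k$. The transition density with respect to $\psi$ is $Q(z,L(z'))$, where
$$Q(z,u)=\frac{1-r(z)}{\bar a_1(z)}a_1(z,u)+\frac{r(z)}{\bar a_q(z)}a_q(z,u).$$
By Jensen's inequality, $\bar a_q\ge\bar a_1\ge\int e^{-L}d\psi\ge e^{-2}$. So the two coefficients have sum at most $e^2$, and the first is at least $1$. Each $a_s(z,\cdot)$ is nonincreasing and $1$-Lipschitz, and $e^{-u}\le a_s(z,u)\le1$.

Hence $Q(z,L(z'))\ge e^{-L(z')}$, which gives the minorization with $d\nu$ proportional to $e^{-L}d\psi$. By stationarity, $\pi$ has density $W(L)$ with $W(u)=\int Q(z,u)\,d\pi(z)$. The monotonicity, the Lipschitz bound and the first part of (3) follow. If $L(z)\le1\le u$, then
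$$Q(z,1)-Q(z,u)\ge e^{L(z)}(e^{-1}-e^{-u}).$$
Integrating against $d\pi\ge e^{-L}d\psi$ gives the second part of (3). ∎

**Proof of Theorem 2.** By (6) it suffices to work on the event $\mathcal E(f_0)\le2$. There (4) holds for $f_1$, conditionally on $f_0$, with $\varepsilon=e^{-2}$.

Let $M=\{x:f_c(x)f_0(x)<0\}$ and $w_\pm(x)=W(L(x,\pm f_c(x)))$. For any $f$ and any measurable $\chi:X\to[0,1]$,
$$\int\chi\,[\ell(\hat f,\cdot)-\ell(f_c,\cdot)]\,d\pi=\int\chi\,(1-f_c\hat f)\Big[\frac{1+|f_\psi|}2w_+-\frac{1-|f_\psi|}2w_-\Big]d\psi_X.$$
Outside $M$ we have $w_+\ge w_-$ and $w_+\ge1/e$, so the last bracket is at least $|f_\psi|/e$. On $M$ it is at least $-e^2/2\ge|f_\psi|/e-5$. Thus
$$\frac1e\int\chi|f_\psi|(1-f_c\hat f)\,d\psi_X\le\int\chi\,[\ell(\hat f,\cdot)-\ell(f_c,\cdot)]\,d\pi+10\int_M\chi\,d\psi_X.\tag{10}$$

Put $\Theta(f)=\int(1-f_c\hat f)\,d\psi_X$. Then $\psi_X(M)\le\Theta(f_0)$, and (1) gives
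$$\Theta(f)\le2\psi_X\{|f_\psi|<t\}+t^{-1}(\mathcal E(f)-\mathcal E(f_c)).\tag{11}$$
The negative part of $\ell(f,z)-\ell(f_c,z)$ is at most $1-f_c(x)\hat f(x)$. Since $W\le e^2$, it follows that
$$\mathcal E_\pi(f)-\mathcal E_\pi(f_c)\le e^2[\mathcal E(f)-\mathcal E(f_c)+\Theta(f)].$$
Let $f_\lambda$ attain $D(\lambda,\sigma)$. Using (1), then (10) with $\chi=1$, then (4) with $g=f_\lambda$, we obtain
$$e^{-1}\mathcal R_{\rm ex}(f_1)\le e^2[D(\lambda,\sigma)+\Theta(f_\lambda)]+\zeta+10\,\Theta(f_0).$$
Taking expectations and applying (11) and (6) proves the bound. For the last assertion let $m\to\infty$ and then $t\to0$. ∎

**Proof of Theorem 1(i).** Fix $\epsilon>0$. Choose a trigonometric polynomial $0\le\chi\le1$ and a continuous $\varphi:X\to[-1,1]$ that are within $\epsilon$ of $|f_\psi|$ and $f_c$, respectively, in $L^1(\psi_X)$. For $\chi$ one can take a Fejér mean of a continuous periodic approximation. Choose $g_2\in\mathcal H_1$ with $|g_2-\chi\varphi|\le\epsilon$ on $X$. By admissibility, $\lambda\|g_2\|^2\to0$.

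Apply Lemma 2 to $1-\chi$ and $f_1$ to obtain $g_1$, and let $g=g_1+g_2$. Then $\lambda\|g\|^2\le\lambda\|f_1\|^2+o(1)$. The loss is convex and $1$-Lipschitz, so
$$\ell(g,\cdot)\le(1-\chi)\ell(f_1,\cdot)+\chi\ell(\varphi,\cdot)+\epsilon+o(1).$$
The event $\mathcal E(f_0)\le2$ has probability tending to one. On it, (4) and $\ell(\hat f_1,\cdot)\le\ell(f_1,\cdot)$ give
$$\int\chi\,[\ell(\hat f_1,\cdot)-\ell(\varphi,\cdot)]\,d\pi\le\epsilon+o_P(1).$$
Replacing $(\chi,\varphi)$ by $(|f_\psi|,f_c)$ changes the left side by at most $3e^2\epsilon$. Now use (10) with the weight $|f_\psi|$, and note that $\int_M|f_\psi|\,d\psi_X\le\mathcal R_{\rm ex}(f_0)=o_P(1)$. By the Cauchy–Schwarz inequality,
$$\mathcal R_{\rm ex}(f_1)^2\le\int f_\psi^2(1-f_c\hat f_1)\,d\psi_X\le e(1+3e^2)\epsilon+o_P(1).$$
Since $\epsilon$ was arbitrary, the proof is complete. ∎

**Proof of Theorem 1(ii).** The assertion about $f_0$ follows from (1) and (6). By assumption there are a constant $C_*$ and an infinite set $\mathcal M$ of sample sizes on which $\sigma^2\le C_*\ln(1/\lambda)$. All limits below are taken along $\mathcal M$.

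Our distributions lie on a segment in $X$, which we identify with $[-\rho,\rho]$. By the representer theorem, (2) then coincides on this segment with the one-dimensional algorithm, so we may take $d=1$. Choose $\rho\le1/8$ small enough that $600\rho^2C_*\le0.01$. In Lemma 3 we then have $\Lambda=O(\lambda^{-0.01})$. The absolute constant $\omega\le1/20$ will be fixed in Step 5.

*Step 1: Refining a distribution.* Call a finitely supported distribution a *configuration* if it consists of:

- *neutral sites* in $(-\omega\rho,0)$, of total mass $1/3$, with $\eta=1/2$;
- *signal sites* in $(0,\omega\rho)$, of total mass $1/3$, with $\eta=3/4$;
- the remaining mass on a set $A\cup\Gamma_{N_0}$, including an atom at $\rho$ with $\eta=1/2$. Here $A\subset(-\omega\rho,0)$ is finite and contains no site.

Fix a configuration with sites $x_1,\dots,x_n$ of masses $p_i>0$. Fix also $0<\tau\le\omega^2$, smaller than the mass at $\rho$. Put $\kappa_i=3p_i$ for neutral sites and $\kappa_i=3p_i/2$ for signal sites.

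For $m\in\mathcal M$ take $B$, $u$ and $v_i$ from Lemma 3. Define $s_i\in\{-1,1\}$ and $\delta_i>0$ by
$$\tfrac12\kappa_is_i\delta_i^2=\sqrt\lambda/v_i''(x_i).\tag{12}$$
For large $m$, Lemma 3 gives $\lambda^{0.26}\le\delta_i\le\lambda^{0.24}$. Put
$$\Delta_i(f)=s_i\Big[\frac{f(x_i-\delta_i)+f(x_i+\delta_i)}2-f(x_i)\Big].$$
The *refinement* $\psi'=\psi'_m$ is obtained by three changes.

(a) Replace each site $x_i$ by three *children* $x_i+t\delta_i$, $t\in\{-1,0,1\}$, with the same $\eta$. The children of a neutral site have equal masses. A child of a signal site is *heavy* if its coefficient in $\Delta_i$ is positive, and *light* otherwise. The heavy children share the mass $(1-\omega)p_i$ equally, and the light children share $\omega p_i$ equally.

(b) Near each neutral site place four *anchors* $x_i+(w-\frac12)\delta_i$, $w\in\{\pm2,\pm18\}$. Their label is $s_i\,\mathrm{sgn}(w)$, with probability $3/4$ if $|w|=2$ and with probability $1$ if $|w|=18$. All the anchors share equally a mass $\tau/2$, taken from the atom at $\rho$.

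(c) Take another mass $\tau/2$ from that atom and spread it uniformly over $B\times\{-1,1\}$.

For large $m$ the refinement is again a configuration. Its sites are the children, and the anchors are added to $A$.

Call two distributions *$r$-close* if they can be coupled so that, with probability at least $1-r$, the labels agree and the inputs differ by at most $r$. In Steps 2–5 we run Algorithm 1 on any distribution $\psi$ on the segment that is $\lambda^2$-close to $\psi'_m$. We prove that, uniformly in such $\psi$,
$$\mathrm{Prob}\big\{\psi_X\{x\in(0,\omega\rho):f_1(x)<0\}\ge\omega/7\big\}\to1.\tag{13}$$
The symbols $O$, $o$ and $o_P$ may depend on the fixed configuration and on $\tau,\rho,\omega,C_*$. The positive constants $c_1,c_2,\dots$ are absolute. "With high probability" means with probability tending to one. The masses of the children and anchors are bounded below independently of $m$.

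*Step 2: Two estimates for the norm.* By (5) and Taylor's theorem, if $\lambda\|f\|^2\le1$ and $|t|\le19$, then
$$f(x_i+t\delta_i)=f(x_i)+t\delta_if'(x_i)+\tfrac12t^2\delta_i^2f''(x_i)+O(\sigma^3\delta_i^3\|f\|),\tag{14}$$
and the remainder is $o(1)$.

For the first estimate, suppose that $\lambda\|f\|^2\le1$ and that $|f|\le\lambda^{-0.1}$ on $B$ and on all children. By (14) with $t=\pm1$, the entries of $\mathcal Tf$ are $O(\lambda^{-0.36})$. Lemma 3(i) gives $h$ with $\mathcal Th=\mathcal Tf$, all $h''(x_i)=0$, and $\|h\|=O(\lambda^{-0.37})$. By (14), (12) and (7),
$$\Big|\sum_i\kappa_i\Delta_i(f)\Big|=\sqrt\lambda\,|\langle f-h,u\rangle|+o(1)\le\sqrt\lambda\,\|f\|+o(1).\tag{15}$$

For the second, prescribe values in $\{-1,1\}$ on $B$, and polynomials $\phi_i(t)$ of degree at most two with bounded coefficients. Write the coefficient of $t^2$ in $\phi_i$ as $s_ib_i$, and assume that
$$\sum_i\kappa_ib_i=0,\qquad\sum_i\kappa_i|b_i|\le2.$$
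Lemma 3(i) gives $h$ with the prescribed values on $B$ and with $h(x_i)=\phi_i(0)$, $h'(x_i)=\phi_i'(0)/\delta_i$, $h''(x_i)=0$ and $\|h\|=O(\lambda^{-0.27})$. Let
$$g=h+\lambda^{-1/2}\sum_i\kappa_ib_iv_i=h+\lambda^{-1/2}\sum_i\kappa_ib_i(v_i-u).$$
Then $g$ has the prescribed values on $B$. By Lemma 3(ii), (12) and (14),
$$\sqrt\lambda\,\|g\|\le5\omega\sum_i\kappa_i|b_i|+o(1),\qquad g(x_i+t\delta_i)=\phi_i(t)+o(1)\quad(|t|\le19).\tag{16}$$
In particular, $\lambda\|g\|^2\le1$ for large $m$.

*Step 3: The preliminary classifier.* For a finitely supported measure $\mu$ and an input $x$, let $y^*(x)$ be a label of larger mass. Let $\alpha\ge\beta$ be the masses of $(x,y^*)$ and $(x,-y^*)$. With $v=y^*(x)f(x)$, the contribution of $x$ to $\mathcal E_\mu(f)$ exceeds its minimum $2\beta$ by
$$\Phi^\mu_x(f)=(\alpha-\beta)(1-v)+\alpha(v-1)_++\beta(-1-v)_+.\tag{17}$$
In particular,
$$\Phi^\mu_x(f)\ge\max\big\{\min\{\alpha-\beta,\beta\}\,|1-v|,\ \ (\alpha-\beta)(1-v)_+,\ \ \beta(|v|-1)_+\big\}.\tag{18}$$

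Take $\mu=\psi'$. In (16) prescribe $y^*$ on $B$, $\phi_i=1$ at signal sites, and $\phi_i(t)=s_i(t+\frac12)/2$ at neutral sites. These values minimize the conditional hinge loss at every support point, and all $b_i$ vanish. So the resulting $g$ satisfies
$$\sum_x\Phi_x^{\psi'}(g)+\lambda\|g\|^2=o(1).$$
By closeness and (5), $\mathcal E-\mathcal E_{\psi'}=o(1)$ uniformly on $\{\lambda\|f\|^2\le1\}$. Lemma 1 now yields
$$\sum_x\Phi^{\psi'}_x(f_0)=o_P(1).$$

Hence $\mathcal E(f_0)\le2$ with high probability. By (18), $f_0=y^*+o_P(1)$ at the signal children and at the anchors with $|w|=2$. At the other anchors, $y^*f_0\ge1-o_P(1)$. On $B$ we have $\beta\ge\tau/(4|B|)$, and $|B|=O(\ln(1/\lambda))$, so
$$\max_B|f_0|\le1+o_P(\ln(1/\lambda)).\tag{19}$$

Consider a neutral site, and write $w=t+\frac12$. By (14) and the values at $w=\pm2$, there is a number $a$ such that
$$s_if_0(x_i+t\delta_i)=\frac w2+a(w^2-4)+o_P(1),\qquad|w|\le18.$$
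The anchors at $w=\pm18$ give $9\pm320a\ge1-o_P(1)$, so $|a|\le1/40+o_P(1)$. The values of $s_if_0$ at the three children are therefore within $0.1+o_P(1)$ of $(-\frac14,\frac14,\frac34)$. With high probability, their signs are $(-1,1,1)$ and their absolute values lie in $[\frac18,1]$.

*Step 4: The stationary distribution.* Define the finite measure $d\pi'=W(L)\,d\psi'$. If $\lambda\|f\|^2\le1$, the function $W(L)\ell(f,\cdot)$ is $O(\lambda^{-1/2})$ and is $O(\sigma/\lambda)$-Lipschitz in $x$. By closeness, $\mathcal E_\pi(f)-\mathcal E_{\pi'}(f)=o(1)$ uniformly in such $f$.

From now on $y^*,\alpha,\beta$ and $\Phi_x$ refer to $\pi'$. By (4), for all $g$ with $\lambda\|g\|^2\le1$,
$$\sum_x\Phi_x(f_1)+\lambda\|f_1\|^2\le\sum_x\Phi_x(g)+\lambda\|g\|^2+o_P(1).\tag{20}$$
The remaining assertions of Steps 4 and 5 hold with high probability.

The positive labels at the signal children have $\psi'$-mass $1/4$, so $\psi\{L\le1\}\ge1/5$. At a neutral child of $\psi'$-mass $p$, Step 3 and (3) give $y^*=\mathrm{sgn}f_0$ and
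$$\alpha-\beta\ge\frac p2\,[W(1)-W(9/8)]\ge\frac p{10}(e^{-1}-e^{-9/8}),\qquad\beta\ge\frac p{2e^2}.$$
At a signal child of mass $p$ they give $y^*=1$, $\alpha-\beta\ge p/(2e)$ and $\beta\ge p/(4e^3)$. Thus
$$\min\{\alpha-\beta,\beta\}\ge c_1p\quad\text{at every child}.\tag{21}$$
Since $W$ is Lipschitz, at signal children we also have
$$\alpha-\beta=p\,(G+o_P(1)),\qquad G=\tfrac34W(0)-\tfrac14W(2)\in[0,e^2].\tag{22}$$
On $B$, (3) and (19) give
$$\beta\ge\frac\tau{4|B|}e^{-1-\max_B|f_0|}\ge\lambda^{0.05}.\tag{23}$$

*Step 5: The final classifier.* In (16) prescribe $y^*$ on $B$. Let the $\phi_i$ interpolate $y^*$ at the neutral children, $+1$ at the heavy children and $-1$ at the light children. Then $b_i=-1$ at neutral sites and $b_i=2$ at signal sites, so $\sum\kappa_ib_i=0$ and $\sum\kappa_i|b_i|=2$.

The resulting $g$ has $\lambda\|g\|^2\le100\omega^2+o(1)$. The terms $\Phi_x(g)$ vanish on $B$ and are $o(1)$ at neutral and heavy children. At the anchors $g$ is bounded by an absolute constant, so they contribute at most $c_2\tau\le c_2\omega^2$. The light children have total mass $\omega/3$ and contribute $2G\omega/3+o_P(1)$. By (20),
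$$\sum_x\Phi_x(f_1)+\lambda\|f_1\|^2\le\tfrac23G\omega+c_3\omega^2\le c_4\omega.\tag{24}$$
Together with (18) and (21), this gives
$$\sum_{\text{children }x}\psi'_X\{x\}\,|f_1(x)-y^*(x)|\le c_4\omega/c_1.\tag{25}$$
By (18), (23), (24) and (25), we have $|f_1|\le\lambda^{-0.1}$ on $B$ and on the children. So (15) applies to $f_1$.

Let $\mathrm{Av}$ denote the average over the light children with respect to $\psi'_X$. Consider the sum $\sum_i\kappa_i\Delta_i(f_1)$. By (25), its neutral part is $-1$, up to an absolute multiple of $\omega$. Its signal part is half the difference between the averages of $f_1$ over the heavy and the light children. By (25) again, the heavy average is $1$, up to an absolute multiple of $\omega$. Hence
$$\Big|\sum_i\kappa_i\Delta_i(f_1)+\tfrac12\mathrm{Av}(1+f_1)\Big|\le c_5\omega.$$
Now (15) and (24) give
$$|\mathrm{Av}(1+f_1)|\le c_6\sqrt\omega.\tag{26}$$

It remains to exclude that (26) is caused by very negative values on a small mass. Keep only the light children on the left of (24), and use (17), (21) and (22). Since $\mathrm{Av}|1-f_1|$ is bounded by (25), we obtain
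$$G\,\mathrm{Av}(1-f_1)+c_1\mathrm{Av}(-1-f_1)_+\le2G+3c_3\omega+o_P(1).$$
By (26), $\mathrm{Av}(1-f_1)\ge2-c_6\sqrt\omega$. Hence $\mathrm{Av}(-1-f_1)_+\le c_7\sqrt\omega$, and
$$\mathrm{Av}|1+f_1|=\mathrm{Av}(1+f_1)+2\,\mathrm{Av}(-1-f_1)_+\le c_8\sqrt\omega.$$
Fix $\omega\le1/20$ so that $c_8\sqrt\omega\le1/4$. By Markov's inequality, $f_1\le-1/2$ on light children of total mass at least $\omega/6$. Closeness and (5) now give (13).

*Step 6: A single distribution.* Let $\psi^{0}$ be the configuration with a neutral site at $-\omega\rho/2$, a signal site at $\omega\rho/2$ and mass $1/3$ at $\rho$. Here $A=\emptyset$ and $N_0=1$. Put $\tau_1=\omega^2\rho$ and $m_0=0$.

Given $\psi^{j-1}$ and $\tau_j$, let $\psi^{j}$ be the refinement with $\tau=\tau_j$ at a sample size $m_j\in\mathcal M$. Choose $m_j>m_{j-1}$ so large that $\psi^j$ is a configuration, that $19\max_i\delta_i\le\tau_j$, and that the probability in (13) is at least $1-1/j$ for every distribution $\lambda_{m_j}^2$-close to $\psi^{j}$. Then put
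$$\tau_{j+1}=\tfrac12\min\{\tau_j,\lambda_{m_j}^2\}.$$
The total mass removed from $\rho$ is at most $2\tau_1$, so the construction can always continue.

Changes (a)–(c) couple the distributions $\psi^j$. At stage $j$, except with probability at most $\tau_j$, the label is kept and the input moves by at most $\tau_j$. By the Borel–Cantelli lemma the coupled samples converge almost surely. Let $\psi$ be the law of the limit. Since $\sum_{l>j}\tau_l\le\lambda_{m_j}^2$, it is $\lambda_{m_j}^2$-close to $\psi^j$ for every $j$.

All neutral sites and anchors stay within $2\tau_1\le\omega\rho/10$ of $-\omega\rho/2$, and all signal sites stay within this distance of $\omega\rho/2$. The grids lie in $(\rho/2,\rho]$. The moves of a signal site are independent of its label, so under $\psi$ we have $\eta=3/4$ almost everywhere on $(0,\omega\rho)$. By (13), at sample size $m_j$,
$$\mathrm{Prob}\{\mathcal R_{\rm ex}(f_1)\ge\omega/14\}\ge1-1/j.$$
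This proves the theorem with $c=\omega/14$. ∎

**Proof of Theorem 3.** First take $\sigma\equiv1$, with the given $\lambda_m$. Let $\psi_m$ be the refinement of $\psi^0$ with $\tau=\tau_1$. Since $\rho\le1/8$, we have $B=\{\rho\}$. For large $m$ the support thus consists of six children, four anchors and the point $\rho$.

Only the signal children and the anchors have $\eta\ne1/2$. By Step 3, $f_0$ has the Bayes sign at all of them with high probability, so $\mathcal R_{\rm ex}(f_0)=0$. By (13), $\mathcal R_{\rm ex}(f_1)\ge c$ with high probability.

Here $\Lambda$ is constant and each $\delta_i$ is of exact order $\lambda^{1/4}$. The function $g$ of Step 3 therefore has norm $O(\lambda^{-1/4})$, and its remainder in (14) is $O(\sqrt\lambda)$. Hence $D(\lambda,1)=O(\sqrt\lambda)$.

For general $\sigma_m\ge1$, divide all inputs by $\sigma_m$. The points remain in the segment, and the kernel matrices, errors and approximation error are unchanged. ∎
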